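# Distributed Saddle Point Problems with Separate Communication Budgets: Lower Bounds, Optimal and Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed strongly convex-strongly concave problems in which each player, or each block of a player's variables, has its own communication budget. For schedules fixed in advance, we determine up to universal constants which budgets suffice, with arbitrary smooth coupling. The lower bound holds for every such schedule, periodic or not. It is attained, in the centralized and decentralized cases, by a local extra-step method with one synchronization period per block. With two blocks there is no trade-off: each player can communicate as rarely as if the other communicated for free. With many blocks the budgets obey a sum-of-squares law. When only one player is split into blocks, we also find the optimal budgets over all schedules. With $n$ blocks, a random schedule can need a factor of order $\sqrt n$ less communication than every fixed one.

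**Keywords:** distributed optimization; saddle point problems; lower bounds; local methods; block-wise synchronization

## 1. Introduction

Consider the saddle point problem (SPP)

$$\min_{x}\max_{y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$

where $f_m$ is stored at node $m$ of a network. Beznosikov, Samokhin and Gasnikov [1] showed that, up to logarithms, $L$-smooth and $\mu$-strongly convex-strongly concave problems take $DL/\mu$ communication rounds. In the centralized case $D$ is the diameter $\Delta$. In the decentralized case $D=\sqrt\chi$, where $\chi$ is the condition number of the gossip matrix.

Every round in that theory carries both $x$ and $y$. Yet the algorithm class of [1] keeps separate memories for the two players, and its MNIST experiments synchronize the generator and the discriminator with different periods $H_g\ne H_d$. This suggests a question.

*How often does each player have to be synchronized, and can extra rounds for one part of the model replace rounds for another?*

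The lower bound of [1] does not answer it, because all coordinates of its hard instance can be discovered by exchanging $y$ alone. The same question arises for the layers of one player, which are sometimes synchronized at different rates or in a staggered order [12, 13].

### 1.1. Our contributions

Let block $i$ have smoothness constant $L_i$, coupling constant $C_i$ with the opponent, and a budget of $K_i$ rounds. Put $N_i^2=L_i/\mu+C_i^2/\mu^2$. The answer is expressed through a quantity $\rho(K)$, defined in (2). When the coupling constants of the two players are balanced, it equals $(\sum_iN_i^2/K_i^2)^{1/2}$.

- **Lower bounds.** For every fixed schedule we construct a problem on which the relative error is at least $\exp(-O(1+1/(D\rho(K))))$, however much local computation is done. The instance is fitted to the schedule by a minimax argument.

- **Optimal algorithm.** A deterministic local extra-step method attains this exponent for all budget vectors. It needs neither bilinear coupling nor similar data.

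- **Randomized algorithm.** If one player is a single block, a random schedule lets all blocks meet their individual lower bounds simultaneously.

| Blocks | Schedule | Necessary and sufficient for accuracy $\varepsilon$ |
|---|---|---|
| $x$ and $y$ | any | $K_x\gtrsim D\big(\sqrt{L_x/\mu}+L_{xy}/\mu\big)\ln\frac1\varepsilon$ and $K_y\gtrsim D\big(\sqrt{L_y/\mu}+L_{xy}/\mu\big)\ln\frac1\varepsilon$ |
| arbitrary | fixed | $D\rho(K)\ln\frac1\varepsilon\lesssim1$ |
| $x$ split, $y$ whole (centralized) | any | $K_i\gtrsim\Delta N_i\ln\frac1\varepsilon$ for every $i$ |

*Table 1. Optimal budgets for small $\varepsilon$, in the worst case over networks with parameter $D$. The hidden constants are universal. For random schedules, $K_i$ is an expected number of rounds.*

### 1.2. Related works

- **Distributed SPPs.** The known bounds use one common budget. It is $O(\sqrt\chi\frac L\mu\ln\frac1\varepsilon)$ in [5]. For bilinear coupling, [6] obtains $O(\sqrt\chi(N_x+N_y)\ln^2\frac1\varepsilon)$. The extension [7] of ProxSkip [8] needs $O(\sqrt{\ell/\mu}\ln\frac1\varepsilon)$ averagings for $\ell$-cocoercive operators. Combined with our Lemma A.1, this gives $O((N_x+N_y)\ln\frac1\varepsilon)$. In each case the easier player pays for the harder one.

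- **Other block models.** In [9] the players sit on different machines, whereas here the data are distributed. The works [10, 11] count calls to separate oracles rather than communications.

- **Lower bounds.** Hard instances based on a chain of coordinates appear in [1–4]. Theorem 3.2 is a block-wise version of these arguments; see also [19] for coordinate methods. Sun and Ye [16] showed that cyclic coordinate descent can be much slower than its randomized version, and asked whether this is true of all deterministic variants. Computer-assisted evidence for one accelerated method is given in [17]. The closest precedent for Theorem 3.1 is the deterministic finite-sum bound of Woodworth and Srebro [18], which hides each link of a chain in the components that a phase does not query. Our blocks have unrelated constants and clocks, so there are no common phases.

- **Techniques.** Algorithm 1 builds on Peaceman–Rachford splitting, as in FedSplit [20], and on the energy accounting of wave variables [21]. Algorithm 2 applies accelerated coordinate descent [14, 15] to a partial conjugate, a reformulation used for minimax problems in [23]. The logarithmic test function in Appendix B is due to Moser [22].

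## 2. Settings and assumptions

The problem is unconstrained and gradients are exact. Write $z=(x,y)$ and $F_m=(\nabla_xf_m,-\nabla_yf_m)$, and let $F$ be the mean of the $F_m$. The vector $z$ is split into $n$ blocks $z_i$. Those with $i\in I_x$ form $x$, and those with $i\in I_y$ form $y$. Block $i$ of $F_m$ is denoted $F_{m,i}$.

**Assumption 1.** Each $f_m$ is $C^2$, with $\nabla^2_{xx}f_m\succeq\mu I$ and $-\nabla^2_{yy}f_m\succeq\mu I$.

**Assumption 2.** For all $m$ and $i$, $\|\nabla^2_{z_iz_i}f_m\|\le L_i$. Moreover, $\|\nabla^2_{z_iy}f_m\|\le C_i$ for $i\in I_x$, and $\|\nabla^2_{z_ix}f_m\|\le C_i$ for $i\in I_y$.

We take $L_i\ge2\mu$. We also take $C_i^2$ to be at most the sum of $C_j^2$ over the opponent's blocks. This loses nothing, since that sum bounds $\|\nabla^2_{xy}f_m\|^2$. With two blocks, $C_x=C_y=L_{xy}$. Unequal constants $\mu_x,\mu_y$ are covered by rescaling $x$ and $y$, which turns $N_x^2$ into $L_x/\mu_x+L_{xy}^2/(\mu_x\mu_y)$.

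For $K=(K_1,\dots,K_n)$ define

$$\rho(K)^2=\sum_i\frac{L_i}{\mu K_i^2}+\max_{c\in\mathcal C}\sum_i\frac{c_i^2}{\mu^2K_i^2},\qquad \mathcal C=\Big\{c:\ 0\le c_i\le C_i,\ \sum_{i\in I_x}c_i^2=\sum_{i\in I_y}c_i^2\Big\}.\tag{2}$$

Always $\rho(K)^2\le\sum_iN_i^2/K_i^2$. Equality holds in the *balanced* case $\sum_{I_x}C_i^2=\sum_{I_y}C_i^2$, which includes the case of two blocks.

Each $F_m$ is Lipschitz with constant $L:=\sum_iL_i+(\sum_iC_i^2)^{1/2}$. All methods start at $0$. With $z^*$ the solution of (1), put

$$R_0=\|z^*\|,\qquad Q^2=\frac1M\sum_m\|F_m(z^*)\|^2,\qquad R^2=R_0^2+Q^2/L^2.$$

An *$\varepsilon$-solution* is a point $\hat z$ with $\mathbb E\|\hat z-z^*\|^2\le\varepsilon R^2$.

A gossip matrix is a symmetric positive semidefinite matrix, supported on the edges and the diagonal, whose kernel consists of the constant vectors. Its condition number $\chi$ is the ratio of its largest to its smallest positive eigenvalue. The following definition refines the black-box procedure of [1].

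**Definition 2.1.** In a *block procedure*, node $m$ keeps a subspace $\mathcal M_{m,i}$ of block $i$, initially $\{0\}$. Put $\mathcal M_m=\bigoplus_i\mathcal M_{m,i}$.

- **Local computation.** For $z\in\mathcal M_m$, the node may add the blocks of $F_m(z)$ to its subspaces. For $(x,\lambda)\in\mathcal M_m$, it may also add the blocks of $\arg\max_y\{f_m(x,y)+\langle\lambda,y\rangle\}$. The analogous minimization in $x$ is allowed too. There is no limit on the number of these operations.
- **Communication.** An *$i$-round* replaces each $\mathcal M_{m,i}$ by its sum with the subspaces $\mathcal M_{m',i}$ of the neighbors $m'$. A round carrying several blocks counts once for each of them.
- **Output.** The output is any $\hat z\in\sum_m\mathcal M_m$.

The *schedule* is the sequence of block indices of the rounds. It has budgets $K$ if index $i$ occurs at most $K_i$ times. It is *fixed* if it is deterministic and does not depend on the $f_m$, except through the constants above.

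## 3. Lower bounds

Both theorems use the path with $\lfloor D\rfloor+1$ nodes, where $D\ge1$. Its diameter is $\lfloor D\rfloor$ and its Laplacian has condition number at most $D^2$. It therefore serves for both the centralized and the decentralized case. The hard instances are quadratic, satisfy Assumptions 1 and 2, and have $0<R^2\le2R_0^2$. Their dimension depends on the budgets.

### 3.1. Fixed schedules

**Theorem 3.1.** *For every fixed schedule with budgets $K_i\ge D$, there is a problem on which every block procedure with this schedule satisfies*

$$\|\hat z-z^*\|^2\ge10^{-4}\exp\Big(-\frac{2200}{D\rho(K)}\Big)R_0^2.$$

### 3.2. Arbitrary schedules

**Theorem 3.2.** *Fix a block $i$ and an integer $K_i\ge D$. There is a problem on which every block procedure with at most $K_i$ expected $i$-rounds satisfies*

$$\mathbb E\|\hat z-z^*\|^2\ge5\cdot10^{-5}\exp\Big(-\frac{3100K_i}{DN_i}\Big)R_0^2.$$

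*The schedule may be random and may depend on the problem. Rounds for the other blocks are unlimited.*

The proofs are in Appendix B.

## 4. Optimal algorithm

The method uses a symmetric $M\times M$ matrix $U$ with $U\mathbf 1=\mathbf 1$ and norm at most $1/2$ on $\mathbf 1^\perp$.

- In the centralized case, $U$ is exact averaging along a shortest-path tree.
- In the decentralized case, $U$ is the usual Chebyshev polynomial of degree $\lceil\sqrt\chi\rceil$ in the gossip matrix [3]. Its norm on $\mathbf 1^\perp$ is at most $2\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^{\sqrt\chi}\le2e^{-2}$.

In both cases one multiplication by $U$ costs at most $2D$ rounds.

Each node takes extra steps on its own function while being pulled toward an anchor $w_m$. Block $i$ of the anchors is updated once every $H_i$ steps. Below, $w_i,q_i,r_i$ denote block $i$ stacked over the nodes, and $U$ acts on the node index.

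> **Algorithm 1: Multirate Local Extra Step**
>
> **Parameters:** numbers of synchronizations $k_i\ge2$, all powers of two. Let $T$ be the least power of two with $T\ge\max\{4\max_ik_i,\ 2L/(\mu\rho(k))\}$. Put $H_i=T/k_i$, $H=\operatorname{diag}(H_iI)$ and $\gamma=1/(2\mu\rho(k)T)$.
>
> **Initialization:** $z_m^0=w_m=q_m=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. With $G_m(z)=\gamma F_m(z)+H^{-1}(z-w_m)$, each node computes
> $$z_m^{t+1/2}=z_m^t-G_m(z_m^t),\qquad z_m^{t+1}=z_m^t-G_m(z_m^{t+1/2}).$$
> 2. For each $i$ such that $H_i$ divides $t+1$, the nodes perform, in this order,
> $$r_i\leftarrow\frac2{H_i}\sum_{s=t+1-H_i}^{t}z_i^{s+1/2}-w_i,\qquad w_i\leftarrow Ur_i-q_i,\qquad q_i\leftarrow r_i-Uw_i.$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $K_i\ge8D$. Take $k_i$ to be the largest power of two not exceeding $K_i/(4D)$. Then Algorithm 1 has a fixed schedule with budgets $K$, and*

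$$\frac1M\sum_m\|z_m^T-z^*\|^2\le2\Big(R_0^2+\frac{Q^2}{\mu^2}\Big)\exp\Big(-\frac1{8800D\rho(K)}\Big).$$

*Each node evaluates $O\big(\max_iK_i/D+L/(\mu D\rho(K))\big)$ gradients.*

**Corollary 4.2.** *There are universal constants $\varepsilon_0,a_1,a_2>0$ such that the following holds for $\varepsilon\le\min\{\varepsilon_0,\mu/L\}$. Consider the task of finding an $\varepsilon$-solution of every problem, on every network with parameter $D$.*

1. *With a fixed schedule, budgets $K$ suffice if $D\rho(K)\ln\frac1\varepsilon\le a_1$, and only if $D\rho(K)\ln\frac1\varepsilon\le a_2$.*
2. *With two blocks, the budgets $K_x=\Theta(DN_x\ln\frac1\varepsilon)$ and $K_y=\Theta(DN_y\ln\frac1\varepsilon)$ suffice simultaneously. Each is necessary under any schedule, even if the other budget is infinite.*

**Discussions.**

- For two players the right periods satisfy $H_x/H_y\asymp N_y/N_x$. Unequal periods give more than a constant gain exactly when one player's own term $\sqrt{L_i/\mu}$ dominates the coupling term and the opponent's term. For example, let $L_x$ and $L_{xy}$ be $O(\mu)$. Then $x$ needs only $O(D\ln\frac1\varepsilon)$ rounds, while any common budget is $\Omega(D\sqrt{L_y/\mu}\ln\frac1\varepsilon)$.

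- Suppose an $i$-round has price $p_i$ and the constants are balanced. Minimizing $\sum_ip_iK_i$ under the condition of Corollary 4.2 gives $K_i\propto(N_i^2/p_i)^{1/3}$. The least total price of a fixed schedule is
$$\Theta\Big(D\Big(\sum_i(p_iN_i)^{2/3}\Big)^{3/2}\ln\frac1\varepsilon\Big).$$

- Algorithm 1 uses nested periodic synchronization. Hence staggering the blocks, or varying the periods by any preset rule, improves the worst-case exponent by at most a constant factor.

## 5. Randomized algorithm

In this section the setting is centralized, $x$ is split arbitrarily, and $y$ is one block, with index $y$. Let $\lambda=(\lambda_m)_m$ satisfy $\sum_m\lambda_m=0$. Local maximization turns (1) into the minimization of

$$\Phi(x,\lambda)=\frac1M\sum_m\max_y\{f_m(x,y)+\langle\lambda_m,y\rangle\}.$$

Each partial gradient of $\Phi$ costs one averaging of one block. In the next method, $u,w,\xi,h$ are pairs $(x,\lambda)$. Node $m$ stores their $x$-parts and their $\lambda_m$-parts.

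> **Algorithm 2: Randomized Block Synchronization**
>
> **Parameters:** $\alpha=1/(2\sum_iN_i)$ and a shared random seed.
>
> **Initialization:** $u=w=0$.
>
> **Repeat $t$ times:**
>
> 1. Put $\xi=(x,\lambda)=(u+\alpha w)/(1+\alpha)$. Each node computes its maximizer $y_m$ at $\xi$.
> 2. Draw block $i$ with probability $2\alpha N_i$.
> 3. If $i\in I_x$, let $h$ have $x_i$-part $\frac2{\mu M}\sum_m\nabla_{x_i}f_m(x,y_m)$. If $i=y$, let $h$ have $\lambda_m$-parts $4\mu N_y^2\big(y_m-\frac1M\sum_{m'}y_{m'}\big)$. All other parts of $h$ are zero.
> 4. Update $u\leftarrow\xi-h/(4N_i^2)$ and $w\leftarrow(1-\alpha)w+\alpha\xi-h/(2N_i)$.
>
> **Output:** $z_m=(x,y_m)$, computed at $u$.

**Theorem 5.1.** *Under Assumptions 1 and 2, Algorithm 2 uses at most $4\Delta N_i\alpha t$ $i$-rounds in expectation, and*

$$\mathbb E\,\frac1M\sum_m\|z_m-z^*\|^2\le9(L/\mu)^3e^{-\alpha t}R^2.$$

*For $\varepsilon\le\mu/L$, it thus attains $K_i=O(\Delta N_i\ln\frac1\varepsilon)$ for all $i$ at once. This matches Theorem 3.2.*

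**Discussions.**

- Take $L_i=\kappa\mu$ and $C_i=\sqrt\kappa\mu$ for all $i$. Since $\sum_iK_i^{-2}\ge n^3/(\sum_iK_i)^2$, every fixed schedule needs $\Omega(\Delta n^{3/2}\sqrt\kappa\ln\frac1\varepsilon)$ rounds in total. Algorithm 2 needs $O(\Delta n\sqrt\kappa\ln\frac1\varepsilon)$.

- On two nodes, one partial gradient of $f$ costs one round. The minimization instance of Appendix B therefore applies to block-coordinate span methods. For any prescribed order, they need $\Omega(n^{3/2}\sqrt\kappa\ln\frac1\varepsilon)$ partial gradients, against $O(n\sqrt\kappa\ln\frac1\varepsilon)$ with random sampling. This answers the question of [16] for span methods with prescribed orders and blocks of large dimension.

- Assumption 1 concerns each $f_m$, as in [5], whereas [1] imposes it only on $f$. We do not treat noise or constraints. We also do not determine the best random schedule when both players have many blocks.

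# Supplementary Material

## A. General facts and technical lemmas

We use the minimax theorem [24] in the following form: for a continuous concave-convex function on a product of compact convex sets, max and min can be exchanged.

**Lemma A.1.** *Let $v=z-z'$, $g=F_m(z)-F_m(z')$ and $P=\langle g,v\rangle$. For every block $i$ and every positive vector $K$,*

$$\mu\|v\|^2\le P,\qquad\|g_i\|^2\le2\mu N_i^2P,\qquad\sum_i\frac{\|g_i\|^2}{K_i^2}\le2\mu\rho(K)^2P.$$

**Proof.** Average the Jacobian of $F_m$ over the segment from $z'$ to $z$. This gives $g=Sv+\tilde g$ with $\tilde g=(Xv_y,-X^\top v_x)$. Here $S\succeq\mu I$ is symmetric with diagonal blocks $S_{ii}\preceq L_iI$. The row or column block of $X$ with index $i$ has norm at most $C_i$.

Thus $P=\langle Sv,v\rangle\ge\mu\|v\|^2$ and $\|(Sv)_i\|^2\le L_iP$. Together with $\|\tilde g_i\|\le C_i\|v\|$, this proves the first two claims.

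Let $\beta=\max_{c\in\mathcal C}\sum_ic_i^2/K_i^2$. If $v_y\ne0$, put $c_i=\|\tilde g_i\|/\|v_y\|$ for $i\in I_x$. Then $c_i\le C_i$ and $\sum_{I_x}c_i^2\le\|X\|^2\le\sum_{I_y}C_j^2$. So these numbers extend to an element of $\mathcal C$, and

$$\sum_{i\in I_x}\|\tilde g_i\|^2/K_i^2\le\beta\|v_y\|^2.$$

This also holds when $v_y=0$, and the same argument applies to $I_y$. Hence $\sum_i\|g_i\|^2/K_i^2\le2\big(\sum_iL_i/K_i^2+\beta/\mu\big)P$. ∎

## B. Proof of Theorems from Section 3

### B.1. The network and the schedule

Take the path with $M=\lfloor D\rfloor+1$ nodes. Its Laplacian has condition number $\cot^2\frac\pi{2M}\le(M-1)^2$. Let $V_1$ and $V_2$ be its first and last $\lceil M/4\rceil$ nodes. Each is a fraction $\theta\ge1/4$ of the network. Their distance $d$ satisfies

$$D/4\le(M-1)/2\le d\le D.$$

Fix a schedule and number its rounds $1,\dots,\tau-1$. *Slot $s$* is the time after round $s$ and before the next round. Slot $0$ is the start, and slot $\tau$ is never reached.

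For each $i$, mark every $d$-th $i$-round. These marks, together with $0$ and $\tau$, cut $\{0,\dots,\tau\}$ into a family $\mathcal J_i$ of closed integer intervals. Consecutive intervals share an endpoint. If $K_i\ge D$, then

$$|\mathcal J_i|\le K_i/d+1\le2K_i/d.\tag{3}$$

Fix numbers $\ell_i\ge0$ for $i\in I_x$, with $\ell_{i_0}\ge1/4$ for some $i_0$. For weights $\pi\ge0$ on the slots and $\varphi\in\mathbb R^{\tau+1}$, define

$$\mathcal E_\pi(\varphi)=\sum_{i\in I_x}\ell_i^2\sum_{J\in\mathcal J_i}\min_{a\in\mathbb R}\sum_{s\in J}\pi_s(\varphi_s-a)^2,\qquad\sigma^2=\sum_{i\in I_x}\frac{\ell_i^2}{|\mathcal J_i|^2}.$$

The next lemma finds one weighting of time under which the contributions of all blocks add up.

**Lemma B.1.** *There are weights $\pi>0$ with $\sum_s\pi_s=4$ and $\pi_0,\pi_\tau\ge1$ such that, for all $\varphi$,*

$$\mathcal E_\pi(\varphi)\ge\frac{\sigma^2}{24}(\varphi_\tau-\varphi_0)^2.$$

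**Proof.** By shifting and scaling, assume $\varphi_0=0$ and $\varphi_\tau=1$. Clipping $\varphi$ to $[0,1]$ does not increase $\mathcal E_\pi$, so assume also $\varphi\in[0,1]^{\tau+1}$.

We first find a probability vector $\pi$ satisfying the inequality. The function $\mathcal E_\pi(\varphi)$ is continuous, concave in $\pi$ and convex in $\varphi$. By the minimax theorem, it is enough to find a suitable $\pi$ for each $\varphi$ separately.

Draw $\zeta$ uniformly from $(0,1)$, and let $s(\zeta)$ be the first slot with $\varphi_s>\zeta$. Let $\pi$ be the law of a fair choice between $s(\zeta)-1$ and $s(\zeta)$. Since $\varphi_{s(\zeta)-1}\le\zeta<\varphi_{s(\zeta)}$, every $a$ satisfies

$$(\varphi_{s(\zeta)-1}-a)^2+(\varphi_{s(\zeta)}-a)^2\ge(\zeta-a)^2.$$

For $J=[r,r']$, let $Z_J=\{\zeta:r<s(\zeta)\le r'\}$, and let $p_J$ be its measure. Then

$$\sum_{s\in J}\pi_s(\varphi_s-a)^2\ge\frac12\int_{Z_J}(\zeta-a)^2\,d\zeta\ge\frac{p_J^3}{24}.$$

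For each $i$ we have $\sum_{J\in\mathcal J_i}p_J=1$, so $\sum_{J\in\mathcal J_i}p_J^3\ge|\mathcal J_i|^{-2}$. Hence $\mathcal E_\pi(\varphi)\ge\sigma^2/24$.

Finally, take the vector given by the minimax theorem and add to it the uniform distribution and unit masses at $0$ and $\tau$. This cannot decrease $\mathcal E_\pi$. ∎

Fix this $\pi$, and put $W_{i,J,s,s'}=\ell_i^2\pi_s\pi_{s'}/\pi(J)$ for $s,s'\in J\in\mathcal J_i$. Then $\mathcal E_\pi$ is the quadratic form of

$$\mathcal E(\varphi,\psi)=\frac12\sum_{i,J,s,s'}W_{i,J,s,s'}(\varphi_s-\varphi_{s'})(\psi_s-\psi_{s'}).$$

### B.2. The hard functions

Every coordinate $u$ receives two labels $t_1(u),t_2(u)\in\{0,\dots,\tau\}$, one for each group of nodes. We also define matrices $A_1,A_2$, whose rows are the $x$-coordinates and whose columns are the slots. Entries not listed below are zero.

- Each block $i\in I_x$ with $\ell_i>0$ has a coordinate $u=(i,J,s,s')$ for every $J\in\mathcal J_i$ and every ordered pair $s,s'\in J$. Its labels are $(s,s')$, and
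$$(A_1)_{u,s}=\sqrt{W_u/\pi_s},\qquad(A_2)_{u,s'}=-\sqrt{W_u/\pi_{s'}}.$$
- For $g=1,2$, block $i_0$ also has a coordinate $\mathrm{in}_g$ with labels $(0,0)$ and a coordinate $\mathrm{out}_g$ with labels $(\tau,\tau)$. We set
$$(A_g)_{\mathrm{in}_g,0}=\frac1{4\sqrt{\pi_0}},\qquad(A_g)_{\mathrm{out}_g,\tau}=\frac1{4\sqrt{\pi_\tau}}.$$
- Each block $i\in I_x$ with $\ell_i=0$ has one dummy coordinate with labels $(0,0)$.
- Each block $j\in I_y$ is a pair $(y_j^1,y_j^2)$ of vectors in $\mathbb R^{\tau+1}$. Their $s$-th coordinates have labels $(s,s)$.

Row $u$ of $A_g$ can be nonzero only in column $t_g(u)$, so the columns of $A_g$ have disjoint supports. Each interval of $\mathcal J_i$ containing $s$ contributes $\ell_i^2$ to the squared norm of column $s$. A slot lies in at most two such intervals. The slots $0$ and $\tau$ lie in only one, and the extra coordinates add at most $1/16\le\ell_{i_0}^2$. Therefore the row blocks $A_{g,i}$ satisfy

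$$\|A_{g,i}\|^2\le2\ell_i^2,\qquad\|A_g\|^2\le2\sum_i\ell_i^2.\tag{4}$$

Let $b$ be the sum of the unit vectors $\mathrm{in}_1$ and $\mathrm{in}_2$. Define

$$f_m(x,y)=\mu\Big(\tfrac12\|x\|^2-\tfrac12\|y\|^2-\langle b,x\rangle\Big)+\begin{cases}\frac\mu\theta h_g(x,y),&m\in V_g,\\0,&m\notin V_1\cup V_2.\end{cases}$$

There are two choices of $h_g$.

**(a) Curvature.** Suppose $\ell_i^2\le L_i/(32\mu)$ for $i\in I_x$, and take $h_g=\frac12\|A_g^\top x\|^2$. By (4), diagonal block $i\in I_x$ of the Hessian has norm at most $\mu+8\mu\ell_i^2\le L_i$. There is no coupling.

**(b) Coupling.** Suppose $\ell_i^2=c_i^2/(32\mu^2)$ for $i\in I_x$, where $c\in\mathcal C$. For $j\in I_y$ put $\nu_j=c_j/(\sum_{j'\in I_y}c_{j'}^2)^{1/2}$, and take $h_g=\langle x,A_g\sum_j\nu_jy_j^g\rangle$. By (4), row block $i$ of $\nabla^2_{xy}f_m$ has norm at most $c_i$. Column block $j$ has norm at most $\nu_j(\sum_{I_x}c_i^2)^{1/2}=c_j$.

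Assumptions 1 and 2 hold in both cases. With $A=[A_1\ A_2]$, maximizing over $y$ gives in both cases

$$x^*=(I+AA^\top)^{-1}b\ne0.$$

Strong monotonicity gives $R_0^2\le\|F(0)\|^2/\mu^2=2$. Since $F_m(0)=F(0)$, the vectors $F_m(z^*)$ are obtained by centering the vectors $F_m(z^*)-F_m(0)$. Hence $Q\le LR_0$ and $R^2\le2R_0^2$.

Say that a node *knows* a coordinate if some vector in its memory is nonzero there.

**Lemma B.2.** *During slot $s$, a node of $V_g$ knows only coordinates with $t_g(u)\le s$. No node ever knows $\mathrm{out}_1$ or $\mathrm{out}_2$.*

**Proof.** For $m\in V_g$, the function $f_m$ is a sum of quadratics, each involving only coordinates with one value of $t_g$. Its linear term involves only label $0$. Local computations therefore preserve the first claim. At nodes outside $V_1\cup V_2$, the function is separable over coordinates, so local computations reveal only $\mathrm{in}_1$ and $\mathrm{in}_2$.

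Consider the first violation: a node of $V_g$ receives a coordinate $u$ of block $i$ in round $s<t_g(u)$. Trace $u$ back to a node that discovered it locally, in a slot $s'<s$. That node lies in some $V_{g'}$, and $t_{g'}(u)\le s'$. Thus the two labels of $u$ differ, and $g'\ne g$.

The coordinate has travelled a distance of at least $d$. So at least $d$ of the rounds $s'+1,\dots,s$ are $i$-rounds, and one of these, say $r$, is marked. Then $t_{g'}(u)<r<t_g(u)$. This is impossible, because both labels lie in one interval of $\mathcal J_i$.

The coordinates $\mathrm{out}_g$ can be discovered only in $V_1\cup V_2$, and both their labels equal $\tau$. This gives the second claim. ∎

**Lemma B.3.** *If $\hat z$ vanishes at $\mathrm{out}_1$ and $\mathrm{out}_2$, then $\|\hat z-z^*\|^2\ge10^{-4}e^{-24/\sigma}R_0^2$.*

**Proof.** We have $x^*=b-Av$, where $v=(I+A^\top A)^{-1}A^\top b$ is the minimizer of

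$$\tfrac12\|v\|^2+\tfrac12\|Av\|^2-\langle b,Av\rangle.$$

This function is strictly convex and invariant under exchanging the two halves of $v$. So both halves of the minimizer equal $(\sqrt{\pi_s}\varphi_s)_s$, where $\varphi$ minimizes

$$\sum_s\pi_s\varphi_s^2+\mathcal E(\varphi,\varphi)+\tfrac1{16}(\varphi_0^2+\varphi_\tau^2)-\tfrac12\varphi_0.$$

Consequently, for all $\psi$,

$$\sum_s\pi_s\varphi_s\psi_s+\mathcal E(\varphi,\psi)+\tfrac1{16}(\varphi_0\psi_0+\varphi_\tau\psi_\tau)=\tfrac14\psi_0.$$

The matrix of this system is the Laplacian of a connected weighted graph plus a positive diagonal. Its inverse has positive entries, so $\varphi>0$.

Take $\psi=1/\varphi$ and use the inequality $(p-q)(1/p-1/q)\le-(\ln p-\ln q)^2$ for $p,q>0$. This gives

$$\mathcal E_\pi(\ln\varphi)+\frac1{4\varphi_0}\le4+\frac18<6.$$

Thus $\varphi_0\ge1/24$, and Lemma B.1 gives $|\ln(\varphi_\tau/\varphi_0)|\le12/\sigma$. Both out-coordinates of $x^*$ equal $-\varphi_\tau/4$. Therefore

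$$\|\hat z-z^*\|^2\ge2\cdot96^{-2}e^{-24/\sigma}\ge10^{-4}e^{-24/\sigma}R_0^2.\qquad∎$$

### B.3. Proof of Theorem 3.1

Fix a maximizer $c$ in (2). Split $\rho(K)^2$ into four sums, according to curvature or coupling and to $I_x$ or $I_y$. The largest is at least $\rho(K)^2/4$. After exchanging the players if necessary, it belongs to $I_x$.

If it is the curvature sum, use (a) with $\ell_i^2=L_i/(32\mu)\ge1/16$. Otherwise use (b). In that case the coupling sum is at least the curvature sum over $I_x$. So some $i_0$ has $c_{i_0}^2/\mu^2\ge L_{i_0}/\mu\ge2$, and again $\ell_{i_0}\ge1/4$.

By (3), $\sigma^2\ge d^2\rho(K)^2/512$. Since $d\ge D/4$, we get $24/\sigma\le2200/(D\rho(K))$. Lemmas B.2 and B.3 complete the proof. ∎

### B.4. Proof of Theorem 3.2

Assume without loss of generality that $i\in I_x$. Build the instance for the schedule consisting of $2K_i$ $i$-rounds and nothing else, with

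$$\ell_i^2=\tfrac1{32}\max\{L_i/\mu,\ C_i^2/\mu^2\},\qquad\ell_j=0\quad(j\ne i).$$

Use (a) if the first term is the larger, and (b) otherwise. In case (b), the required $c\in\mathcal C$ exists because $C_i^2\le\sum_{I_y}C_j^2$.

Now take any run with at most $2K_i$ $i$-rounds, and let only these rounds advance the slot number. Coordinates outside block $i$ have equal labels. By the tracing argument of Lemma B.2, transmitting them cannot cause a violation. So that lemma holds for this run.

By Markov's inequality, such runs have probability at least $1/2$. Finally, $\ell_i\ge N_i/8$ and (3) give $\sigma\ge dN_i/(32K_i)$. Apply Lemma B.3. ∎

## C. Proof of Theorems from Section 4

### C.1. Proof of Theorem 4.1

Vectors are stacked over the nodes, and inner products are averaged over the nodes. Let $g^*=(F_m(z^*))_m$, which has zero mean. Define

$$w^*=z^*+\gamma Hg^*,\qquad r^*=z^*-\gamma Hg^*,\qquad q^*=-(I+U)\gamma Hg^*.$$

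Then $r^*=2z^*-w^*$, $w^*=Ur^*-q^*$ and $q^*=r^*-Uw^*$.

Let $w^t,q^t$ be the values held during step $t$. Put

$$e^t=z^t-z^*,\quad v^t=z^{t+1/2}-z^*,\quad\omega^t=w^t-w^*,\quad\eta^t=q^t-q^*,\quad b^t=2v^t-\omega^t.$$

Also put $g^t=(F_m(z_m^{t+1/2}))_m-g^*$ and $P^t=\langle g^t,v^t\rangle$.

The parameters satisfy $\gamma L\le1/4$, $H_i\ge4$ and $\gamma\mu H_i=1/(2\rho(k)k_i)\le1$. Lemma A.1, applied with the vector $k$, gives

$$\|v^t\|^2\le P^t/\mu,\qquad\|\gamma Hg^t\|^2\le P^t/\mu.\tag{5}$$

**Step 1: one local step.** The stacked operator $G$ is $\frac12$-Lipschitz, and $G(z^{t+1/2})=\gamma g^t+H^{-1}(v^t-\omega^t)$. Expanding the square gives

$$\|e^{t+1}\|^2=\|e^t\|^2-2\langle G(z^{t+1/2}),v^t\rangle+\|G(z^{t+1/2})-G(z^t)\|^2-\|v^t-e^t\|^2.$$

Since $4\langle v_i^t-\omega_i^t,v_i^t\rangle=\|b_i^t\|^2-\|\omega_i^t\|^2$, we obtain

$$\|e^{t+1}\|^2+\sum_i\frac{\|b_i^t\|^2-\|\omega_i^t\|^2}{2H_i}\le\|e^t\|^2-\Gamma^t,\qquad\Gamma^t:=2\gamma P^t+\tfrac34\|v^t-e^t\|^2.\tag{6}$$

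**Step 2: one synchronization.** A *period* of block $i$ is a set $\{pH_i,\dots,(p+1)H_i-1\}$. During a period, $\omega_i$ and $\eta_i$ are constant. Let $\bar b_i$ be the mean of $b_i^t$ over the period. The values for the next period are

$$\omega_i^+=U\bar b_i-\eta_i,\qquad\eta_i^+=\bar b_i-U\omega_i^+.\tag{7}$$

In particular, $\eta_i$ always has zero mean over the nodes. For such vectors define $|\eta|^2=\langle\eta,(I-U^2)^{-1}\eta\rangle\le\frac43\|\eta\|^2$. We claim that

$$\|\omega_i^+\|^2+|\eta_i^+|^2=\|\bar b_i\|^2+|\eta_i|^2.\tag{8}$$

On the constant vectors this is immediate. On an eigenspace of $U$ in $\mathbf 1^\perp$, with eigenvalue $u$, it is the identity

$$(ub-\eta)^2+\frac{((1-u^2)b+u\eta)^2}{1-u^2}=b^2+\frac{\eta^2}{1-u^2}.$$

**Step 3: a Lyapunov function.** Let $\mathcal P_i(t)$ be the period of block $i$ containing $t$. Define

$$\Psi^t=\|e^t\|^2+\frac12\sum_i\bigg[|\eta_i^t|^2+\frac1{H_i}\sum_{s\in\mathcal P_i(t),\,s<t}\|b_i^s\|^2+\frac1{H_i}\sum_{s\in\mathcal P_i(t),\,s\ge t}\|\omega_i^t\|^2\bigg].$$

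A local step changes the $i$-th bracket by $(\|b_i^t\|^2-\|\omega_i^t\|^2)/H_i$. A synchronization does not increase it, by (8) and Jensen's inequality. So (6) gives $\Psi^{t+1}\le\Psi^t-\Gamma^t$.

Put $E_i^t=\|e_i^t\|^2+\|v_i^t\|^2+\|\gamma H_ig_i^t\|^2$ and $E^t=\sum_iE_i^t$. By (5), $E^t\le4P^t/\mu+2\|v^t-e^t\|^2$. As $\gamma\mu\le1/4$,

$$\gamma\mu E^t\le2\Gamma^t\le2(\Psi^t-\Psi^{t+1}).\tag{9}$$

**Step 4: bounding $\Psi$ by $E$.** Fix block $i$ and its period number $p$. Let $\bar E_p$ be the mean of $E_i^t$ over this period. For $s$ in the first half of the period, the update rule gives

$$\tfrac12\omega_i=e_i^{s+H_i/2}-e_i^s+\frac1{H_i}\sum_{t=s}^{s+H_i/2-1}(\gamma H_ig_i^t+v_i^t).$$

Take norms and average over $s$. With sums now running over the whole period, the Cauchy–Schwarz inequality yields

$$\|\omega_i\|\le\frac1{H_i}\sum_t\big(4\|e_i^t\|+2\|\gamma H_ig_i^t\|+2\|v_i^t\|\big)\le5\bar E_p^{1/2}.$$

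It follows that $\frac1{H_i}\sum_t\|b_i^t\|^2\le49\bar E_p$. By (7), $\|\eta_i\|\le7\bar E_p^{1/2}+5\bar E_{p+1}^{1/2}$, and hence $|\eta_i|^2\le99(\bar E_p+\bar E_{p+1})$. Throughout period $p$, the $i$-th bracket in $\Psi^t$ is therefore at most $173\bar E_p+99\bar E_{p+1}$.

**Step 5: contraction.** Let $\bar H=\max_iH_i$. Every $H_i$ divides $\bar H$, and $2\bar H$ divides $T$. Let $t_0<T$ be a multiple of $2\bar H$, and put $t_1=t_0+2\bar H$. Monotonicity of $\Psi$, Step 4 and (9) give

$$\bar H\Psi^{t_1}\le\sum_{t=t_0}^{t_0+\bar H-1}\Psi^t\le137\sum_{t=t_0}^{t_1-1}E^t\le\frac{274}{\gamma\mu}(\Psi^{t_0}-\Psi^{t_1}).$$

Since $\gamma\mu\bar H\le1$, this implies $\Psi^{t_1}\le e^{-\gamma\mu\bar H/275}\Psi^{t_0}$. Iterating,

$$\|e^T\|^2\le\Psi^T\le e^{-\gamma\mu T/550}\Psi^0=e^{-1/(1100\rho(k))}\Psi^0.$$

Initially $\|e^0\|^2=R_0^2$, $\|\omega^0\|^2=R_0^2+\|\gamma Hg^*\|^2$ and $|\eta^0|^2\le3\|\gamma Hg^*\|^2$. So $\Psi^0\le2(R_0^2+Q^2/\mu^2)$.

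One synchronization costs at most $4D$ rounds, so the budgets are respected. Finally, $K_i/(8D)\le k_i\le K_i/(4D)$ gives $4D\rho(K)\le\rho(k)\le8D\rho(K)$. The stated rate and gradient count follow. ∎

### C.2. Proof of Corollary 4.2

*Sufficiency in part 1.* We have $\rho(K)\ge\sqrt2/K_i$, so a small $a_1$ ensures $K_i\ge8D$. The prefactor in Theorem 4.1 is at most $2(L/\mu)^2R^2\le\varepsilon^{-3}R^2$. Thus $a_1=1/35200$ suffices, with $\hat z$ the mean of the $z_m^T$.

*Necessity in part 1.* Apply Theorem 3.1 with the budgets $K_i'=\max\{K_i,\lceil D\rceil\}$. Since $R^2\le2R_0^2$, we get $D\rho(K')\ln\frac1\varepsilon\le a_2$ for a universal $a_2$ and all small $\varepsilon$. If some $K_i<D$, then $D\rho(K')\ge1/2$, which is impossible once $\varepsilon_0$ is small enough. Hence $K'=K$.

*Part 2.* Sufficiency follows from part 1, because $\rho(K)^2=N_x^2/K_x^2+N_y^2/K_y^2$. Necessity follows from Theorem 3.2, with small budgets handled in the same way. ∎

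## D. Proof of Theorems from Section 5

Write $\|\lambda\|^2=\frac1M\sum_m\|\lambda_m\|^2$. On pairs $\xi=(x,\lambda)$ with $\sum_m\lambda_m=0$, use the Euclidean norm

$$\|\xi\|_*^2=\frac\mu2\|x\|^2+\frac{\|\lambda\|^2}{4\mu N_y^2}.$$

Gradients of $\Phi$ are taken in this inner product. By Danskin's theorem, the vector $h$ in Algorithm 2 is the partial gradient $\nabla_i\Phi(\xi)$, where the index $y$ refers to $\lambda$. Computing it costs at most $2\Delta$ $i$-rounds. This proves the round count.

**Step 1: conditioning of $\Phi$.** For a pair $\xi$, let $z_m=(x,y_m)$, where $y_m$ is the local maximizer. Then $F_{m,y}(z_m)=\lambda_m$. For two pairs $\xi,\xi'$, it follows that

$$P:=\langle\nabla\Phi(\xi)-\nabla\Phi(\xi'),\xi-\xi'\rangle_*=\frac1M\sum_m\langle F_m(z_m)-F_m(z_m'),z_m-z_m'\rangle.\tag{10}$$

Lemma A.1 gives $P\ge\mu\|x-x'\|^2$ and $P\ge\|\lambda-\lambda'\|^2/(2\mu N_y^2)$. Averaging these gives $P\ge\|\xi-\xi'\|_*^2$, so $\Phi$ is $1$-strongly convex.

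If only $x_i$ differs, strong concavity gives $\|y_m-y_m'\|\le C_i\|x_i-x_i'\|/\mu$. Hence

$$P\le(L_i+C_i^2/\mu)\|x_i-x_i'\|^2=2N_i^2\|\xi-\xi'\|_*^2.$$

If only $\lambda$ differs, then $\|y_m-y_m'\|\le\|\lambda_m-\lambda_m'\|/\mu$, and so $P\le4N_y^2\|\xi-\xi'\|_*^2$. Thus $\Phi$ is $4N_i^2$-smooth in each block $i$.

The minimizer is $\xi^*=(x^*,(F_{m,y}(z^*))_m)$. Indeed, all local maximizers there equal $y^*$, so the gradient vanishes. Also $\Phi(\xi^*)=f(z^*)$.

**Step 2: contraction.** This is the standard accelerated coordinate argument [14, 15]. Let

$$V=\Phi(u)-\Phi(\xi^*)+\tfrac12\|w-\xi^*\|_*^2,\qquad\bar w=(1-\alpha)w+\alpha\xi,\qquad\delta=\sum_i\frac\alpha{4N_i}\|\nabla_i\Phi(\xi)\|_*^2.$$

Taking the expectation over one draw,

$$\mathbb E\,\Phi(u^+)\le\Phi(\xi)-\delta,$$

$$\mathbb E\,\tfrac12\|w^+-\xi^*\|_*^2=\tfrac12\|\bar w-\xi^*\|_*^2-\alpha\langle\nabla\Phi(\xi),\bar w-\xi^*\rangle_*+\delta.$$

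The definition of $\xi$ gives $\alpha(\bar w-\xi^*)=\alpha(\xi-\xi^*)+(1-\alpha)(\xi-u)$. Add the two displays and use convexity of the squared norm:

$$\begin{aligned}\mathbb EV^++\Phi(\xi^*)\le{}&(1-\alpha)\Big[\Phi(\xi)+\langle\nabla\Phi(\xi),u-\xi\rangle_*+\tfrac12\|w-\xi^*\|_*^2\Big]\\&+\alpha\Big[\Phi(\xi)+\langle\nabla\Phi(\xi),\xi^*-\xi\rangle_*+\tfrac12\|\xi-\xi^*\|_*^2\Big].\end{aligned}$$

By strong convexity, the first bracket is at most $V+\Phi(\xi^*)$ and the second is at most $\Phi(\xi^*)$. Hence $\mathbb EV^+\le(1-\alpha)V$.

**Step 3: output and initial error.** At $u=(x,\lambda)$, compare each maximizer $y_m$ with $y^*$ and use $\sum_m\lambda_m=0$:

$$\Phi(u)\ge f(x,y^*)+\frac\mu{2M}\sum_m\|y_m-y^*\|^2\ge f(z^*)+\frac\mu{2M}\sum_m\|z_m-z^*\|^2.$$

So the mean squared error of the output is at most $2V/\mu$.

At the initial pair $0$, we have $\mu\|y_m-y^*\|\le\|F_{m,y}(0,y^*)\|\le LR_0+\|F_m(z^*)\|$. Therefore $\frac1M\sum_m\|z_m-z^*\|^2\le3(L/\mu)^2R^2$. Applying (10) to the pairs $0$ and $\xi^*$ gives

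$$V^0\le\tfrac32P\le\tfrac92L(L/\mu)^2R^2.$$

Combining this with Step 2 proves Theorem 5.1. ∎
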